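\documentclass[12pt,a4paper]{article}
\usepackage{amsmath,amssymb,mathrsfs,dsfont}
\usepackage[numbers]{natbib}
\newcommand{\ind}{\mathds 1}
\newcommand{\E}{\mathbb E}
\newcommand{\R}{\mathcal R}
\newcommand{\Rn}{\hat{\mathcal R}_{n,\bullet}}

\title{\bf A short proof of the uniform consistency of the probability-based ROC curve estimator}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
When a diagnostic marker is a curve, it has to be turned into a score before subjects can be ranked. The probability-based classification (PBC) of Mart\'inez-Camblor scores each curve by comparing its distances to the negative and to the positive curves of the sample. The resulting scores are all dependent, and the main theorem on the method states that their empirical ROC curve is nevertheless uniformly strongly consistent. We give a short proof of this theorem. The estimator is built from comparisons and averages and, by exchangeability, each average converges as soon as one of its terms does. The proof needs no asymptotic normality, no uniform control of the scores, and no expansion of the ROC curve. It also shows that continuity of the ROC curve can replace two bounded derivatives, and that the ratio of the sample sizes is irrelevant.
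\end{abstract}
\noindent{\it Keywords: Exchangeability; Functional data; Placement values; ROC curve; Strong consistency.}

\section{Introduction}
Many clinical measurements are now recorded as whole trajectories, and functional data analysis \cite{ramsay} provides the tools for handling them. When a trajectory is used for deciding whether a subject is positive or negative, it is usually reduced to a score, whose accuracy is described by the receiver operating characteristic (ROC) curve \cite{pepe}. For independent scores, the large-sample behavior of the empirical ROC curve is classical \cite{hsieh}.

Several scores have been proposed for functional markers. Est\'evez-P\'erez and Vieu \cite{estevez} ranked the trajectories through a projection, and Jang and Manatunga \cite{jang} used summaries such as the extremes or the integral. Bianco et al.\ \cite{bianco} studied estimated linear and quadratic indexes, and deduced the consistency of their ROC curves from the uniform convergence of the estimated distribution functions. Mart\'inez-Camblor \cite{camblor} introduced the probability-based classification (PBC), in which the score of a curve is a Mann--Whitney statistic of its transformed distances to all the other curves. Theorem~1 of that paper states that the associated ROC curve estimator is uniformly strongly consistent. The proof given there, the only one we know of, starts from the asymptotic normality of each score \cite{gauc}. It brackets the empirical distribution functions by means of the largest and the smallest score errors, applies the Glivenko--Cantelli theorem, and expands the ROC curve at an empirical quantile. This route requires the extreme errors to vanish almost surely, which does not follow from a limit law for each error alone.

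Here we follow just one curve from each group, and let symmetry take care of the others. The whole proof consists of repeated uses of one averaging lemma. Its ingredients are known. The lemma combines the backward martingale approach to the strong law \cite[Section~4.7]{durrett} with the domination argument of Blackwell and Dubins \cite{blackwell}, often called Hunt's lemma; it is an exchangeable counterpart of Maker's ergodic theorem \cite{maker}. The description of a ROC curve through placement values is taken from Pepe and Cai \cite{pepecai}. The final passage to uniform convergence is P\'olya's monotonicity argument, which is also used in \cite[Theorem~4.1]{bianco}. Our contribution is to observe that these ingredients suffice.

Section 2 recalls the criterion and its estimator. Section 3 states the theorem and compares its hypotheses with those in \cite{camblor}, and Section 4 concludes. The proof is in the Appendix.

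\section{Classification based on functions}
Let $\mathscr F$ be a separable Hilbert space of square integrable functions on a compact set $T\subset\mathbb R$, and put $d_x(y)=\int_T(x(t)-y(t))^2dt$. The negative and the positive trajectories have laws $Q_0$ and $Q_1$ on $\mathscr F$. All the maps below are taken to be jointly measurable. For a cumulative distribution function (CDF) $F$, we use the inverse adopted in \cite{camblor}, $F^{-1}(u)=\inf\{s: F(s)>u\}$, with $\inf\emptyset=\infty$.

\subsection{Probability-Based Classification}
Each $x\in\mathscr F$ comes with a real transformation $h_x(\cdot)$ of the distances. Its score is
\[
p_x=\iint I_x(f,g)\,Q_0(df)\,Q_1(dg),\qquad
I_x(f,g)=\ind\{h_x(d_x(g))<h_x(d_x(f))\}.
\]
If $F_0$ and $F_1$ are the CDFs of the score under $Q_0$ and $Q_1$, the target is
\[
\R(p)=1-F_1(F_0^{-1}(1-p)),\qquad 0\le p\le 1.
\]
The criterion of \cite{camblor} requires that every specificity be attained exactly by some threshold. This means that $F_0$ is continuous, and we keep this requirement throughout.

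\subsection{Empirical estimator for the PBC}
Let $f_1,f_2,\dots$ and $g_1,g_2,\dots$ be independent i.i.d.\ sequences with laws $Q_0$ and $Q_1$. The sample of size $n=n_0+n_1$ consists of $f_1,\dots,f_{n_0}$ and $g_1,\dots,g_{n_1}$, where $n_0$ and $n_1$ are non-decreasing in $n$. For each sample unit $x$, an estimate $\hat h_{x,n}$ is computed from $x$ and the two unordered groups of remaining curves, by a rule that does not depend on how the units are numbered. In \cite{camblor}, it is obtained from the two sets of distances to $x$.

Let $\hat I_{x,n}$ be $I_x$ with $\hat h_{x,n}$ in place of $h_x$. The estimated score $\hat p_{x,n}$ is the mean of $\hat I_{x,n}(f_j,g_k)$ over the sample pairs $(f_j,g_k)$ which do not include the unit $x$. With $\hat F_{0,n}$ and $\hat F_{1,n}$ the empirical CDFs of these scores in the two groups, the estimator is
\[
\Rn(p)=1-\hat F_{1,n}(\hat F_{0,n}^{-1}(1-p)),\qquad 0\le p\le 1.
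\]
The transformations matter only through the order that they induce. We therefore call them {\it consistently estimated} if, for any three fixed and different units $x$, $f_j$ and $g_k$,
\begin{equation}\label{cons}
\hat I_{x,n}(f_j,g_k)\longrightarrow I_x(f_j,g_k)\quad\text{almost surely (a.s.).}
\end{equation}
No rate, and no uniformity over the units, is required.

\section{Asymptotic properties}
The following is Theorem 1 of \cite{camblor}, without its assumptions that $n_1/n_0$ converges and that $\R$ has two continuous and bounded derivatives.

\medskip\noindent
{\bf Theorem 1.} In the setting of Section 2, suppose that $n_0,n_1\to\infty$, that the transformations are consistently estimated, and that $\R$ is a continuous curve from $(0,0)$ to $(1,1)$. Then
\begin{equation}\label{main}
\sup_{p\in[0,1]}|\Rn(p)-\R(p)|\longrightarrow 0\quad a.s.
\end{equation}

The Appendix contains the proof. The statement in \cite{camblor} neither defines consistent estimation nor mentions the endpoints of the curve. The next remarks, which the proof does not use, explain our reading of these two points and cover the natural alternatives.

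\medskip\noindent
{\bf Remark 1.} Condition (\ref{cons}) is trivial when the transformations are known. It also holds if, for each fixed unit $x$, the values $h_x(d_x(f_j))$ and $h_x(d_x(g_k))$ are a.s.\ different and $\hat h_{x,n}\to h_x$ a.s.\ uniformly on bounded sets, or merely at each observed distance. The examples at the end of the Appendix show that (\ref{main}) can fail, even for a polynomial $\R$, if ties are broken wrongly, if (\ref{cons}) holds only in probability, if the rule depends on the numbering, or if $\R(1)<1$.

\medskip\noindent
{\bf Remark 2.} Condition (\ref{cons}) serves only to obtain $\hat p_{x,n}\to p_x$ a.s.\ for each fixed unit. For transformations of generalized ROC type, which are those suggested in \cite{camblor}, this can be checked directly. Suppose that $h_x$ and $\hat h_{x,n}$ maximize the true and the empirical score over a class of functions $h$ for which all the sets $\{h<c\}$ and $\{h>c\}$ are intervals or complements of intervals. Let $K_0$ and $K_1$ be the Kolmogorov distances between the empirical and the true laws of $d_x(\cdot)$ in the two groups. Replacing one law at a time changes the score of any such $h$ by at most $2K_0+2K_1$. Hence $|\hat p_{x,n}-p_x|\le 2K_0+2K_1\to0$ a.s., by the Glivenko--Cantelli theorem given $x$. For these estimators, Theorem 1 needs no consistency assumption.

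\medskip\noindent
{\bf Remark 3.} The argument in \cite{camblor} relies on the continuity of both $F_0$ and $F_1$, and on $\delta_n=\max_x|\hat p_{x,n}-p_x|\to0$ a.s., the maximum being over the sample. If these are taken as the hypotheses, then (\ref{main}) holds for every continuous $\R$, even if $\R(1)<1$ or the rule depends on the numbering. We derive this variant in the Appendix, after the main proof.

\section{Conclusions}
The dependence among the PBC scores need not be quantified in order to prove consistency: it is enough that the scores are exchangeable within each group. The argument uses no property of the Hilbert space or of the distance, and so it applies to any score which is computed symmetrically and is strongly consistent at each fixed sample unit. Integrating (\ref{main}) gives the strong consistency of the area under the curve. The method provides no rate of convergence. In particular, it does not address the limit laws for the training-testing estimator, which \cite{camblor} takes from \cite{hsieh}.

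\section*{Appendix}
We use the strong law of large numbers and the backward martingale theorem \cite[Section~4.7]{durrett}: if $S$ is integrable and the $\sigma$-fields $\mathcal G_n$ decrease to $\mathcal G_\infty$, then $\E[S\mid\mathcal G_n]\to\E[S\mid\mathcal G_\infty]$ a.s.

\medskip\noindent
{\bf Lemma 1.} Let $\xi_1,\xi_2,\dots$ be i.i.d.\ and independent of $\zeta$, and let $m=m(n)\uparrow\infty$. Let $W_{n,1},\dots,W_{n,m}\in[0,1]$ be functions of $(\zeta,\xi_1,\dots,\xi_m)$ such that permuting $\xi_1,\dots,\xi_m$ permutes them in the same way. If $W_{n,1}\to w(\zeta,\xi_1)$ a.s., with $0\le w\le 1$, then
\[
\frac1m\sum_{i=1}^m W_{n,i}\longrightarrow \E[w(\zeta,\xi_1)\mid\zeta]\quad a.s.
\]

\noindent{\it Proof.} Put $e_{n,i}=|W_{n,i}-w(\zeta,\xi_i)|$. By the strong law given $\zeta$, it suffices to show that $\bar e_n=m^{-1}\sum_{i\le m}e_{n,i}\to0$ a.s. Let $\mathcal G_n$ be the decreasing $\sigma$-fields of events determined by $(\zeta,\xi_1,\xi_2,\dots)$ and invariant under permutations of $\xi_1,\dots,\xi_m$. The variable $\bar e_n$ is $\mathcal G_n$-measurable and, by symmetry, all the $e_{n,i}$ have the same conditional mean. So, with $S_N=\sup_{n\ge N}e_{n,1}$,
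\[
\bar e_n=\E[e_{n,1}\mid\mathcal G_n]\le \E[S_N\mid\mathcal G_n],\qquad n\ge N.
\]
The backward martingale theorem gives $\E[\limsup_n\bar e_n]\le\E[S_N]$, and $\E[S_N]\to0$ by bounded convergence. \hfill$\Box$

\medskip\noindent
{\it Proof of Theorem 1.} Define the placement values
\[
U_k=Q_0\{f:p_f\ge p_{g_k}\},\qquad
\hat U_{k,n}=\frac1{n_0}\sum_{j=1}^{n_0}\ind\{\hat p_{f_j,n}\ge\hat p_{g_k,n}\}.
\]
For any CDF, $t>F^{-1}(1-p)$ is equivalent to $1-F(t-)<p$. Therefore
\[
\R(p)=\mathbb P(U_1<p),\qquad \Rn(p)=\frac1{n_1}\sum_{k=1}^{n_1}\ind\{\hat U_{k,n}<p\}.
\]
Below, each average is handled by Lemma 1, with the $\xi_i$ the sequence of curves being averaged over, and $\zeta$ all the other curves. The required symmetry holds because the estimates ignore the numbering of the units. All the limits are almost sure.

\smallskip
{\it Step 1: scores.} Let $x$ be $f_1$ or $g_1$. Average (\ref{cons}) over the negative units other than $x$, and then over the positive units other than $x$. This gives $\hat p_{x,n}\to p_x$.

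\smallskip
{\it Step 2: placement values.} Since $F_0$ is continuous, $\mathbb P(p_{f_1}=p_{g_1})=0$. So $\ind\{\hat p_{f_1,n}\ge\hat p_{g_1,n}\}\to\ind\{p_{f_1}\ge p_{g_1}\}$, and averaging over the negative units gives $\hat U_{1,n}\to U_1$.

\smallskip
{\it Step 3: the curve.} Fix $p\in[0,1]$. Since $\R$ is continuous and $\R(1)=1$, we have $\mathbb P(U_1=p)=0$. So $\ind\{\hat U_{1,n}<p\}\to\ind\{U_1<p\}$, and averaging over the positive units gives $\Rn(p)\to\R(p)$.

\smallskip
Finally, both curves are non-decreasing. Hence, for every integer $L\ge1$,
\begin{equation}\label{grid}
\sup_{p}|\Rn(p)-\R(p)|\le\max_{0\le l\le L}|\Rn(\tfrac lL)-\R(\tfrac lL)|+\max_{1\le l\le L}\left[\R(\tfrac lL)-\R(\tfrac{l-1}L)\right].
\end{equation}
Let $n\to\infty$, and then $L\to\infty$. \hfill$\Box$

\bigskip\noindent
{\it The variant in Remark 3.} Let $\tilde\R_n$ be the empirical ROC curve of the true scores. Steps 2 and 3 apply to it for $p<1$, where they do not use $\R(1)=1$. At $p=1$, monotonicity gives $\liminf\tilde\R_n(1)\ge\R(1)$. Also $\limsup\tilde\R_n(1)\le\R(1)$ by the strong law, since $\min_j p_{f_j}\ge F_0^{-1}(0)$ a.s. Thus $\tilde\R_n\to\R$ uniformly, as in (\ref{grid}). Estimating the scores moves each of them, and each order statistic, by at most $\delta_n$. So $\sup_p|\Rn(p)-\tilde\R_n(p)|$ is at most the largest fraction of the $p_{g_k}$ in a closed interval of length $4\delta_n$. This tends to zero a.s., by the Glivenko--Cantelli theorem and the uniform continuity of $F_1$. \hfill$\Box$

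\medskip\noindent
{\it The examples in Remark 1.} Take constant curves on $T=[0,1]$, with $Q_0$ uniform on $[0,1]$ and $Q_1$ uniform on $[3,4]$. The distances from a curve to the two groups then have disjoint ranges. Fix $0\le a<1$ and $c\ge1$, and put $\phi(x)=a+(1-a)x$ on $[0,1]$ and $\phi(x)=(x-3)^{1/3}$ on $[3,4]$. On the distances to the negative group, let $h_x=1$. On the distances to the positive group, let $h_x=0$ on a lower tail of probability $\phi(x)$, and $h_x=c$ elsewhere. Then $p_x=\phi(x)$ and $\R(p)=1-(1-(1-a)p)^3$. Unless otherwise stated, $a=0$, $c=2$ and $\hat h_{x,n}=h_x$. Note that a constant $\hat h_{x,n}$ produces the score $0$.
\begin{itemize}
\item[{\it i)}] {\it Ties.} Take $c=1$, and obtain $\hat h_{x,n}$ by adding $1/n$ to $h_x$ on the distances to the negative group. The estimates converge uniformly, but all the estimated scores equal $1$, and $\Rn\equiv0$.
\item[{\it ii)}] {\it Convergence in probability.} Make all the $\hat h_{x,n}$ constant whenever the fractional part of $f_1+\dots+f_{n_0}$ is below $1/n_0$. Then (\ref{cons}) holds in probability. As $n_0$ varies, these fractional parts are independent and uniform, so by the second Borel--Cantelli lemma $\Rn\equiv0$ infinitely often, a.s.
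\item[{\it iii)}] {\it Numbering.} Make $\hat h_{g_k,n}$ constant for $k>n_1/2$. Then (\ref{cons}) holds, but $\Rn(1)\le1/2$.
\item[{\it iv)}] {\it Endpoint.} Take $a=1/4$, and make $\hat h_{x,n}$ constant when $x$ is the largest negative curve in the sample. A fixed unit is the largest only finitely often, so (\ref{cons}) holds. Now $\Rn(1)$ is the fraction of positive units with $\hat p_{g_k,n}>0$. It tends to $1$ by Step 1 and Lemma 1, whereas $\R(1)=63/64$.
\end{itemize}

\end{document}
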